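# Undecidability of penalized complementarity functions and trace inequalities on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that no algorithm decides whether the natural residual function, penalized by a rational Jordan polynomial in $x_+$ and $y_+$, is a complementarity function on every symmetric cone. Penalties of degree two in $y_+$ suffice. We also show that no algorithm decides whether a rational linear inequality between trace norms of linear combinations of four variables holds in every Euclidean Jordan algebra. For two variables, all valid inequalities of this kind follow from the triangle inequality. Both problems remain undecidable for instances that are valid on orthants and second-order cones. The proofs rely on the theorem MIP\* = RE.

**Keywords** Complementarity functions · Merit functions · Symmetric cones · Trace inequalities · Undecidability

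**Mathematics Subject Classification** Primary: 90C33; Secondary: 17C20, 15A45, 03D35

## 1 Introduction

Euclidean Jordan algebras give a common language for linear, second-order cone and semidefinite optimization [7]. Much of the theory of complementarity problems on symmetric cones consists of transfer theorems: a formula that works on the nonnegative orthant is read in a Jordan algebra and shown to work there. Gowda, Sznajder and Tao [9] did this for the Fischer–Burmeister function. Kum and Lim [14] did it for the penalized functions of [2, 3], and they bounded level sets by transferring the triangle inequality,

$$\operatorname{tr}|a+b|\le \operatorname{tr}|a|+\operatorname{tr}|b|. \tag{1.1}$$

Their method is to take traces and recognize the result as nonnegative. They asked whether a further family of formulas transfers, and proposed trace inequalities as a tool for the study of merit functions.

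These results lead to two general questions. Which formulas are complementarity functions (C-functions) on all symmetric cones? Which inequalities of the type (1.1) are available in all Euclidean Jordan algebras? One might hope for a criterion, for a cone on which it suffices to test, or for a list of basic inequalities that generates the others.

In this paper we prove that none of these exists in an effective form. For the natural residual function, penalties $g(x_+)\circ y_+$, where $g$ is a polynomial with $g(0)=0$, transfer whenever they work on the half-line (Corollary 3.4). Once terms quadratic in $y_+$ are allowed, the C-function property is undecidable (Theorem 3.5). For linear inequalities between trace norms, (1.1) settles the case of two variables, while the case of four variables is undecidable (Theorem 4.5). In both problems the rank of the smallest counterexample has no computable bound. We do not settle the case of three variables.

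Our source of undecidability is the theorem MIP\* = RE of Ji, Natarajan, Vidick, Wright and Yuen [13]. It is known to make optimization of traces of noncommutative polynomials uncomputable; see [8]. Undecidability is also known for nonlinear polynomial inequalities between traces [1, 5]. Regev and Vidick [18] used trace-norm distances among a growing number of matrices to force algebraic relations. Our inequalities contain no products, either of elements or of traces, and have a fixed number of variables. The main point is that a whole nonlocal game can be stored in two elements, one diagonal and one idempotent. Once the identity and the square of the diagonal element are adjoined, its correlations can be read from trace norms alone.

## 2 Euclidean Jordan algebras

We follow Faraut and Korányi [6]. Throughout, $V$ is a Euclidean Jordan algebra with product $x\circ y$, identity $e$, symmetric cone $\Omega$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Its rank is $\operatorname{tr}e$. We write $x\succeq0$ for $x\in\overline\Omega$, and
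$$P(y)x=2y\circ(y\circ x)-y^2\circ x.$$
If $x=\sum\lambda_ic_i$ is a spectral decomposition and $f$ is a real function, then $f(x)=\sum f(\lambda_i)c_i$. This defines $|x|$ and $x_\pm=(|x|\pm x)/2$. We put $\|x\|=\langle x,x\rangle^{1/2}$ and $\|x\|_1=\operatorname{tr}|x|$. The latter is a norm by (1.1) [14, Proposition 4.3].

For an idempotent $c$, the Peirce space $V(c)=P(c)V$ is a Euclidean Jordan algebra with identity $c$, and it inherits its trace and absolute value from $V$. If $c_1,\dots,c_k$ are orthogonal idempotents and $z_i\in V(c_i)$, then $z_i\circ z_j=0$ for $i\ne j$ and

$$\Big\|\sum_i z_i\Big\|_1=\sum_i\|z_i\|_1. \tag{2.1}$$

Let $\mathcal H_d$ be the algebra of complex Hermitian $d\times d$ matrices. Juxtaposition denotes the matrix product, so that $P(y)x=yxy$ in $\mathcal H_d$. For arbitrary complex matrices, $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the trace, Frobenius and operator norms.

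The following standard fact reduces statements about two elements to matrices.

**Lemma 2.1** *Let $W\subset V$ be the subalgebra generated by $e$ and two elements. There are finitely many unital Jordan homomorphisms $\pi_i:W\to\mathcal H_{d_i}$ and numbers $\omega_i>0$ such that $\operatorname{tr}z=\sum_i\omega_i\operatorname{tr}\pi_i(z)$ for all $z\in W$.*

*Proof* The algebra $W$ is Euclidean, and it is special by the Shirshov–Cohn theorem [10, Sect. 2.4]. Hence none of its simple ideals is exceptional, and each embeds unitally in some $\mathcal H_{d_i}$. On a simple ideal, the traces of $V$ and of $\mathcal H_{d_i}$ define two associative inner products. These are proportional by [6, Proposition III.4.1]. □

Since $f(z)$ is a polynomial in $z$, we have $\pi_i(f(z))=f(\pi_i(z))$. Thus a linear inequality between traces of expressions in two elements holds in $V$ as soon as it holds for Hermitian matrices of all sizes.

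## 3 Complementarity functions on symmetric cones

A function $\phi:V\times V\to V$ is a *C-function* if
$$\phi(x,y)=0\iff x\succeq0,\quad y\succeq0,\quad\langle x,y\rangle=0.$$
The basic examples are the natural residual and the Fischer–Burmeister functions,
$$\phi_{\rm NR}(x,y)=x-[x-y]_+,\qquad \phi_{\rm FB}(x,y)=x+y-(x^2+y^2)^{1/2}.$$

We first state the external result that we need. A *game* consists of finite sets of questions and answers for two players, a probability distribution on pairs of questions, and a list of losing pairs of answers for each pair of questions.

A *strategy* consists of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$, for some finite $d$, and, for each player and question, positive semidefinite matrices indexed by the answers and summing to the identity. Answers with matrices $A$ and $B$ occur with probability $\psi^*(A\otimes B)\psi$. The strategy is *synchronous* if equal questions always receive equal answers.

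**Theorem 3.1** ([13, Sects. 1.2 and 12.2]) *There is an algorithm that assigns a game to each Turing machine $M$, with the following properties. If $M$ halts on the empty input, some synchronous strategy wins with probability $1$. Otherwise every strategy wins with probability at most $1/2$.*

The next proposition stores this game in two elements of a Jordan algebra.

**Proposition 3.2** *From a Turing machine $M$ one can compute positive integers $m,n$ and an integer $n\times n$ matrix $(d_{uv})$ with the following properties.*

*(i) If $M$ does not halt, then for every $V$, all $x\in V$ and $y\succeq0$, and all nonnegative functions $f_1,\dots,f_n$,*
$$\sum_{u,v}(d_{uv}-1)\,\langle f_u(x),P(y)f_v(x)\rangle\ge0 .$$

*(ii) If $M$ halts, then some algebra of real symmetric matrices contains orthogonal idempotents $p_1,\dots,p_n$, possibly zero, with sum $e$, and an idempotent $y$, such that*
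$$\operatorname{tr}y=\frac{\operatorname{tr}e}{m},\qquad \sum_{u,v}d_{uv}\;p_u\circ P(y)p_v=0 .$$

*Proof* Number the triples (player, question, answer) of the game from $1$ to $n$. Let $I_1,\dots,I_m$ be the classes of triples with the same player and question. Let $E$ consist of the pairs $(u,v)$, with $u$ belonging to the first player and $v$ to the second, whose questions are asked with positive probability and whose answers lose. Put
$$\gamma_{iu}=m\mathbf 1_{I_i}(u)-1,\qquad d_{uv}=64m^5\Big(\sum_{i=1}^m\gamma_{iu}\gamma_{iv}+\mathbf 1_E(u,v)\Big).$$

(i) We use the description of correlations by Gram matrices from [19]. Suppose that $a_u\succeq0$ are matrices with $\sum_{u\in I_i}a_u=a\ne0$ for every $i$. Restrict them to the range of $a$. Give the first player the matrices $a^{-1/2}a_ua^{-1/2}$, give the second player the transposes of the matrices $a^{-1/2}a_va^{-1/2}$, and let $\psi$ have coefficient matrix $a/\|a\|$. The answers $(u,v)$ then have probability $\langle a_u,a_v\rangle/\|a\|^2$. Theorem 3.1 gives

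$$\sum_{(u,v)\in E}\langle a_u,a_v\rangle\ge\tfrac12\|a\|^2. \tag{3.1}$$

By Lemma 2.1 we may take $x$ and $y$ to be matrices. Put $h_u=y^{1/2}f_u(x)y^{1/2}\succeq0$, so that
$$\langle f_u(x),P(y)f_v(x)\rangle=\langle h_u,h_v\rangle .$$
Let $h=\sum_u h_u$. The case $h=0$ is trivial, so we scale to $\|h\|=1$. Set
$$b_i=m\sum_{u\in I_i}h_u-h,\qquad \delta=\sum_i\|b_i\|^2+\sum_{(u,v)\in E}\langle h_u,h_v\rangle .$$
The assertion is that $64m^5\delta\ge1$.

Let $s=\sum_i|b_i|$, so that $\|s\|\le\sqrt{m\delta}$. In each class $I_i$, add $(s-b_i)/m\succeq0$ to one of the $h_u$. This gives matrices $a_u\succeq h_u$ whose sum over each class is $a=(h+s)/m$, and $\|a\|\ge1/m$. Every difference $\langle a_u,a_v\rangle-\langle h_u,h_v\rangle$ is nonnegative, and the sum of all these differences is $\|h+s\|^2-1$. Hence (3.1) yields
$$\frac1{2m^2}\le\delta+\|h+s\|^2-1\le(m+1)\delta+2\sqrt{m\delta}.$$
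If $\delta<1/(64m^5)$, the right side is less than $1/(32m^2)+1/(4m^2)$, a contradiction.

(ii) By [16, Theorem 5.5], the probabilities of a synchronous strategy have the form $\tau(q_uq_v)$. Here $\tau$ is a tracial state on a finite-dimensional C\*-algebra, and the $q_u$ are projections with $\sum_{u\in I_i}q_u=1$. Passing to a quotient, we may take $\tau$ faithful. If the strategy always wins, then $q_uq_v=0$ for $(u,v)\in E$. Regarding $\mathbb C^d$ as $\mathbb R^{2d}$, we may take the $q_u$ to be real symmetric matrices.

Let $e_{ij}$ be the $m\times m$ matrix units and put
$$p_u=e_{ii}\otimes q_u\quad(u\in I_i),\qquad y=\frac1m\sum_{i,j}e_{ij}\otimes 1 .$$
Then $y$ is an idempotent with the required trace. Since $\sum_{v\in I_i}yp_vy=y/m$, we have $\sum_v\gamma_{iv}P(y)p_v=0$ for every $i$. For $(u,v)\in E$ we have $p_uyp_v=0$, and so $p_u\circ P(y)p_v=0$. These two facts prove (ii). □

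We now turn to penalized functions. By a *quadratic penalty* we mean a finite sum

$$Q(x,y)=\sum_{i,j\ge1}\kappa_{ij}\;x^i\circ P(y)x^j,\qquad\kappa_{ij}\in\mathbb Q. \tag{3.2}$$

The following criterion is the trace argument of [14], adapted to such penalties.

**Proposition 3.3** *Let $g$ be a polynomial with $g(0)=0$ and $g\ge0$ on $[0,\infty)$. Let $Q$ be a quadratic penalty with $\operatorname{tr}Q\ge0$ on $\overline\Omega\times\overline\Omega$. Then*
$$\phi(x,y)=\phi_{\rm NR}(x,y)+g(x_+)\circ y_++Q(x_+,y_+)$$
*is a C-function. Suppose in addition that $g(t)=t$, that $F:V\to V$ is monotone, and that $F(\hat x)\in\Omega$ for some $\hat x\in\Omega$. Then the level sets of $\|\phi(x,F(x))\|$ are bounded.*

*Proof* A complementary pair lies in Peirce spaces $V(c)$ and $V(e-c)$, so every term of $\phi$ vanishes on it.

For arbitrary $x,y$, each penalty term is a multiple of some $x_+^i\circ b$, where $i\ge1$ and $b$ lies in the Peirce space of the support of $y_+$. Since $x_-\circ x_+^i=0$ and $y_-\circ b=0$, such a term is orthogonal to both $x_-$ and $y_-$. Using $\phi_{\rm NR}=x-[x-y]_+=y-[y-x]_+$, we obtain
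$$\langle\phi,x_-\rangle\le-\|x_-\|^2,\qquad\langle\phi,y_-\rangle\le-\|y_-\|^2.$$
Therefore

$$\|\phi(x,y)\|\ge\max\{\|x_-\|,\|y_-\|\}. \tag{3.3}$$

Let $c$ be the support of $[x-y]_+$. Then $\operatorname{tr}[x-y]_+=\langle c,x-y\rangle$, and so

$$\operatorname{tr}\phi(x,y)\ge\langle e-c,x\rangle+\langle c,y\rangle+\langle g(x_+),y_+\rangle. \tag{3.4}$$

If $\phi(x,y)=0$, then $x,y\succeq0$ by (3.3), and all three terms in (3.4) vanish. Hence $x\in V(c)$, $y\in V(e-c)$ and $\langle x,y\rangle=0$.

For the last assertion, let $x$ range over a level set and put $y=F(x)$. By (3.3), $x_-$ and $y_-$ are bounded. By (3.4), so is $\langle x_+,y_+\rangle$, and hence $\langle x,y\rangle$ is bounded above. Monotonicity gives
$$\langle x,F(\hat x)\rangle+\langle\hat x,y\rangle\le\langle x,y\rangle+\langle\hat x,F(\hat x)\rangle .$$
Thus $\langle x_+,F(\hat x)\rangle$ is bounded. Since $F(\hat x)\in\Omega$, so is $x_+$. □

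**Corollary 3.4** *Let $g$ be a polynomial with $g(0)=0$. If $\phi_{\rm NR}(x,y)+g(x_+)\circ y_+$ is a C-function for $V=\mathbb R$, then it is a C-function on every symmetric cone.*

*Proof* If $g$ takes a negative value on $(0,\infty)$, choose $a>0$ with $-1\le g(a)<0$. Then $(a,-a/g(a))$ is a zero that is not complementary. Hence $g\ge0$ on $[0,\infty)$, and Proposition 3.3 applies. □

For a quadratic penalty $Q$, put
$$\phi_Q(x,y)=x-[x-y]_++x_+\circ y_++Q(x_+,y_+).$$
The case $Q=0$ is the penalized natural residual function of [14, Sect. 4].

**Theorem 3.5** *From a Turing machine $M$ one can compute a quadratic penalty $Q$ with the following properties.*

*(i) If $M$ does not halt, then $\phi_Q$ is a C-function on every symmetric cone, and $\|\phi_Q(x,F(x))\|$ has bounded level sets for every monotone, strictly feasible problem.*

*(ii) If $M$ halts, then $\phi_Q$ is not a C-function on some cone of real positive semidefinite matrices.*

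*Consequently no algorithm decides, given $Q$, whether $\phi_Q$ is a C-function on every symmetric cone.*

*Proof* Take $n$ and $(d_{uv})$ from Proposition 3.2. For $1\le u\le n$ let
$$f_u(t)=\prod_{0\le v\le n,\ v\ne u}\Big(\frac{t-v}{u-v}\Big)^2 ,$$
and define
$$Q(x,y)=\sum_{u,v=1}^n\big((n+1)d_{uv}-(u+1)\big)\,f_u(x)\circ P(y)f_v(x).$$
Since $f_u(0)=0$, this has the form (3.2).

Suppose that $M$ does not halt, and let $x,y\succeq0$. The numbers $G_{uv}=\langle f_u(x),P(y)f_v(x)\rangle$ are nonnegative. Therefore
$$\operatorname{tr}Q(x,y)\ge(n+1)\sum_{u,v}(d_{uv}-1)G_{uv}\ge0,$$
and (i) follows from Proposition 3.3.

Suppose that $M$ halts. Take $p_u$ and $y$ from Proposition 3.2(ii), and put $x=\sum_u u\,p_u$. Then $f_u(x)=p_u$ and $\sum_vP(y)p_v=y$, so

$$Q(x,y)=-\sum_u(u+1)\,p_u\circ y=-x\circ y-y. \tag{3.5}$$

As $0\preceq y\preceq e\preceq x$, we have $\phi_{\rm NR}(x,y)=y$. Thus $\phi_Q(x,y)=0$, although $\langle x,y\rangle\ge\operatorname{tr}y>0$. □

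A *merit function* on $V\times V$ is a nonnegative real function that vanishes exactly on the complementary pairs.

**Corollary 3.6** *No algorithm decides, given a quadratic penalty $Q$, whether*
$$\|\phi_{\rm FB}(x,y)\|^2+\langle x_+,y_+\rangle+\operatorname{tr}Q(x_+,y_+)$$
*is a merit function on every symmetric cone.*

*Proof* Use the same $Q$. If $M$ does not halt, the three terms are nonnegative and vanish on complementary pairs, and the first vanishes nowhere else.

If $M$ halts, evaluate at $(x,ty)$, with $x,y$ as in (3.5), and let $t\to\infty$. The first two terms are $o(t^2)$, because $\phi_{\rm FB}(x,ty)/t\to\phi_{\rm FB}(0,y)=0$. The third is a negative multiple of $t^2$. □

**Remark 3.7** Particular families can of course be settled. Kum and Lim asked whether $x+y-(|x|^k+|y|^k)^{1/k}$ is a C-function for every integer $k\ge2$. They reduced this to the equation $(x+y)^k=x^k+y^k$ with $x,y\succeq0$. By Lemma 2.1 and the equality case of McCarthy's trace inequality [15], this equation forces $\langle x,y\rangle=0$, so the answer is affirmative.

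## 4 Trace inequalities in four variables

A *trace functional in $k$ variables* is a finite sum
$$T(x_1,\dots,x_k)=\sum_j c_j\operatorname{tr}|a_{j1}x_1+\dots+a_{jk}x_k|,\qquad c_j,a_{ji}\in\mathbb Q .$$
We call $T$ *valid on $V$* if $T\ge0$ on $V^k$. Note that $T(tx)=|t|\,T(x)$ for real $t$. With $\Lambda(T)=1+\sum_j|c_j|\max_i|a_{ji}|$, inequality (1.1) gives

$$|T(x)-T(x')|\le\Lambda(T)\sum_i\|x_i-x_i'\|_1. \tag{4.1}$$

For two variables, a classical fact about normed planes shows that (1.1) is all that is needed.

**Proposition 4.1** *A trace functional in two variables that is valid on $\mathbb R$ is valid on every Euclidean Jordan algebra.*

*Proof* By (1.1), $(\alpha,\beta)\mapsto\|\alpha x+\beta y\|_1$ is a seminorm on $\mathbb R^2$. Every such seminorm equals $\int|\alpha\cos\theta+\beta\sin\theta|\,d\mu(\theta)$ for a positive measure $\mu$ [12]. Hence $T(x,y)=\int T(\cos\theta,\sin\theta)\,d\mu(\theta)\ge0$. □

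**Remark 4.2** Heinävaara [11] proved the corresponding transfer for two matrices in every Schatten $p$-norm. For three variables transfer fails. On the three-dimensional Lorentz algebra, $\|(t,\xi)\|_1=2\max\{|t|,|\xi|\}$, and the vectors $(1,1,0)$, $(1,-1,0)$, $(-1,0,1)$ violate Hlawka's inequality, which is valid on $\mathbb R$.

We need two lemmas. The first recovers quadratic quantities from trace norms. Let $\beta(t)=t^2$ on $[0,1]$, let $\beta(t)=2-t$ on $[1,2]$, and let $\beta=0$ elsewhere. Let $\beta_N$ be its piecewise linear interpolant at the multiples of $1/N$. Since $\beta_N$ has compact support, it is a rational linear combination of functions $|t-j/N|$.

**Lemma 4.3** *Let $\ell\in V$ have integer eigenvalues, let $c=\mathbf 1_{\{0\}}(\ell)$, and let $0\preceq y\preceq e$. For every integer $N\ge2$,*
$$\big|\operatorname{tr}\beta_N(N\ell+y)-\langle c,P(y)c\rangle\big|\le\frac7N\operatorname{tr}e .$$

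*Proof* By Lemma 2.1 we may work with matrices. Put $c'=e-c$, let $\ell^\dagger$ be the Moore–Penrose inverse of $\ell$, and set $A=\ell^\dagger yc-cy\ell^\dagger$. This matrix is skew-Hermitian, and
$$[A,\ell]=-cyc'-c'yc,\qquad\|A\|_\infty\le1,\qquad\|[A,\ell]\|_\infty\le1 .$$
For the unitary $U=\exp(A/N)$, Taylor's formula gives
$$\|U(N\ell)U^*-N\ell-[A,\ell]\|_\infty\le\frac1N,\qquad\|UyU^*-y\|_\infty\le\frac2N .$$
By Weyl's inequality, the ordered eigenvalues of $N\ell+y$ are therefore within $3/N$ of those of
$$B=cyc+(N\ell+c'yc').$$
On the range of $c$, the eigenvalues of $B$ lie in $[0,1]$. On the range of $c'$, they lie outside $(-1,2)$. Hence
$$\operatorname{tr}\beta(B)=\operatorname{tr}(cyc)^2=\langle c,P(y)c\rangle.$$
The result follows because $\beta$ is $2$-Lipschitz and $|\beta-\beta_N|\le1/N$. □

The second lemma lets a variable play the role of the identity. For a positive integer $k$ define the trace functional
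$$\begin{aligned}D_k(w,x)={}&\big(\|x\|_1+\|kw-x\|_1-k\|w\|_1\big)\\&+\sum_{j=0}^{k-1}\big(\|x-jw\|_1+\|x-(j+1)w\|_1-\|2x-(2j+1)w\|_1\big).\end{aligned}$$
Each bracket is nonnegative by (1.1). If the eigenvalues of $x$ lie in $\{0,1,\dots,k\}$, then $D_k(e,x)=0$.

For $0<\varepsilon\le1$ and $0\le s\le1$, partition $\mathbb R$ into the cells
$$\{0\}\quad\text{and}\quad\pm\big[\exp(\varepsilon(j+s)),\,\exp(\varepsilon(j+s+1))\big),\qquad j\in\mathbb Z .$$
Given $w\in V$, put $c_J=\mathbf 1_J(w)$ for each cell $J$, and let $\Pi_s=\sum_JP(c_J)$.

**Lemma 4.4** *From $k$ and a rational $\varepsilon\in(0,1]$ one can compute a rational $L$ such that, for every $V$ and all $w,x\in V$,*
$$\int_0^1\|x-\Pi_sx\|_1\,ds\le\varepsilon\|w\|_1+L\,D_k(w,x).$$

*Proof* Put
$$\eta=\Big(\frac{\varepsilon^2}{7k}\Big)^8,\qquad\delta=\frac{\eta^2}{6k},\qquad L=2\Big(\frac k\delta+1\Big).$$
By Lemma 2.1 we may work with matrices. Then $\Pi_sZ=\sum_Jc_JZc_J$ is a trace-norm contraction on all complex matrices.

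Write $D=D_k(w,x)$. The first bracket gives $\|x\|_1\le k\|w\|_1+D$. If $D\ge\delta\|w\|_1$, then $\|x-\Pi_sx\|_1\le2\|x\|_1\le LD$ and we are done. So we may assume that $\|w\|_1=1$ and $D\le\delta$.

We shall use the following estimate, for $a$ Hermitian and $U$ unitary:

$$\|Ua-|a|\|_1^2\le2\|a\|_1\big(\|a\|_1-\operatorname{Re}\operatorname{tr}Ua\big). \tag{4.2}$$

To prove it, write $a=U'|a|$ with $U'$ unitary, and apply the Cauchy–Schwarz inequality to the product $(UU'-e)|a|^{1/2}\cdot|a|^{1/2}$.

Put $a_j=x-jw$ for $0\le j\le k$, so that $\|a_j\|_1\le3k$. With the convention $\operatorname{sgn}0=1$, define the Hermitian unitaries
$$U=\operatorname{sgn}w,\qquad S_j=\operatorname{sgn}(a_j+a_{j+1})\quad(0\le j<k).$$
The bracket with index $j$ in $D$ is the sum of the nonnegative numbers $\|a_i\|_1-\operatorname{tr}S_ja_i$ for $i=j,j+1$. Thus (4.2) gives $\|S_ja_i-|a_i|\|_1\le\eta$ for these $i$, and

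$$\|S_jw-(|a_j|-|a_{j+1}|)\|_1\le2\eta. \tag{4.3}$$

In the same way, the first bracket gives $\|Ux-|a_0|\|_1\le\eta$ and $\|U(kw-x)-|a_k|\|_1\le\eta$. Summing (4.3), we obtain
$$\Big\|x-\frac k2w-\frac12\sum_jUS_jw\Big\|_1\le(k+1)\eta .$$
Since $U$ and $w$ commute with every $c_J$, it follows that

$$\|x-\Pi_sx\|_1\le4k\eta+\frac12\sum_j\|(S_j-\Pi_sS_j)w\|_1. \tag{4.4}$$

Fix $S=S_j$ and put $w'=SwS$. By (4.3), $Sw$ is within $2\eta$ of a Hermitian matrix, so $\|w'-w\|_1\le4\eta$. In particular $\operatorname{tr}Uw'\ge1-4\eta$. By (4.2),
$$\||w'|-|w|\|_1\le\sqrt{8\eta}+4\eta,$$
and hence $\|w'_\pm-w_\pm\|_1\le6\sqrt\eta$.

Let $v=w_+^{1/2}-w_-^{1/2}$, so that $w=v|v|$ and $\|v\|=1$. The Powers–Størmer inequality [17] states that $\|a^{1/2}-b^{1/2}\|^2\le\|a-b\|_1$ for $a,b\succeq0$. Applied to $w'_\pm$ and $w_\pm$, it gives

$$\|Sv-vS\|\le5\eta^{1/4}. \tag{4.5}$$

Choose an orthonormal basis in which $w=\operatorname{diag}(w_i)$ and $v=\operatorname{diag}(v_i)$. Let $\theta_{il}$ be the measure of the set of $s$ for which $w_i$ and $w_l$ lie in different cells. We claim that
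$$v_l^2\,\theta_{il}\le\frac4\varepsilon\,|v_l|\,|v_i-v_l| .$$
This is clear if $|v_i-v_l|\ge|v_l|/2$. Otherwise $t=v_i/v_l$ lies in $(1/2,3/2)$, and $\theta_{il}\le2|\log t|/\varepsilon\le4|t-1|/\varepsilon$.

By the claim, the Cauchy–Schwarz inequality and (4.5),
$$\int_0^1\|(S-\Pi_sS)v\|^2ds=\sum_{i,l}|S_{il}|^2v_l^2\theta_{il}\le\frac4\varepsilon\,\|Sv\|\,\|Sv-vS\|\le\frac{20}\varepsilon\eta^{1/4}.$$
Since $\|(S-\Pi_sS)w\|_1\le\|(S-\Pi_sS)v\|$, integrating (4.4) gives
$$\int_0^1\|x-\Pi_sx\|_1\,ds\le4k\eta+\frac k2\Big(\frac{20}\varepsilon\Big)^{1/2}\eta^{1/8}\le\frac{7k}\varepsilon\eta^{1/8}=\varepsilon .$$
□

We can now prove the main result of this section.

**Theorem 4.5** *From a Turing machine $M$ one can compute a trace functional $T$ in four variables with the following properties.*

*(i) If $M$ does not halt, then $T$ is valid on every Euclidean Jordan algebra.*

*(ii) If $M$ halts, then there are real symmetric matrices $x,y,z$ with $T(e,x,y,z)\le-\frac14\operatorname{tr}e$.*

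*Consequently no algorithm decides whether a trace functional in four variables is valid on every Euclidean Jordan algebra. The same holds for validity on real symmetric, or complex Hermitian, matrices of all sizes.*

*Proof* Take $m,n,(d_{uv})$ from Proposition 3.2, and write $r=\operatorname{tr}e=\operatorname{tr}|e|$. If $M$ halts, take $p_u$ and $y$ from part (ii) of that proposition, and put $x=\sum_u u\,p_u$ and $z=x^2$. We call $(e,x,y,z)$ the *witness*.

We build $T$ in four steps, keeping the first variable equal to $e$ until the last. Consider the conditions

$$\text{the eigenvalues of }x\text{ lie in }\{1,\dots,n\},\qquad0\preceq y\preceq e,\qquad0\preceq z\preceq n^2e. \tag{4.6}$$

*Step 1: reading the game.* Assume (4.6) and $z=x^2$. Let $p_u=\mathbf 1_{\{u\}}(x)$, and put
$$G_{uv}=\langle p_u,P(y)p_v\rangle,\qquad\Gamma=m^2\sum_{u,v}d_{uv}G_{uv}-2m\operatorname{tr}y+r .$$
The matrix $G$ is symmetric and $\sum_{u,v} G_{uv}=\operatorname{tr}y^2$. If $M$ does not halt, Proposition 3.2(i) therefore gives $\Gamma\ge\operatorname{tr}(my-e)^2\ge0$. At the witness, $\Gamma=-r$.

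For $u\le v$, the element
$$\ell_{uv}=z-(u+v)x+uv\,e$$
equals $(x-ue)\circ(x-ve)$ and has integer eigenvalues. Let $c_{uv}=\mathbf 1_{\{0\}}(\ell_{uv})$ and $H_{uv}=\langle c_{uv},P(y)c_{uv}\rangle$. Then
$$H_{uu}=G_{uu},\qquad H_{uv}=G_{uu}+G_{vv}+2G_{uv}\quad(u<v).$$
So we can compute rationals $b_{uv}$ with $m^2\sum_{u,v} d_{uv}G_{uv}=\sum_{u\le v}b_{uv}H_{uv}$. Choose an integer $N\ge2+56\sum|b_{uv}|$ and set
$$T_1=\sum_{u\le v}b_{uv}\operatorname{tr}\beta_N(N\ell_{uv}+y)-2m\operatorname{tr}|y|+\frac98r .$$
This is a trace functional evaluated at $(e,x,y,z)$. Under the present assumptions, Lemma 4.3 gives $\Gamma\le T_1\le\Gamma+r/4$.

*Step 2: removing the condition $z=x^2$.* Assume only (4.6), and let $\Lambda_1=\Lambda(T_1)$. By (4.1) and the scalar inequality $\Lambda_1|t|\le\frac18+2\Lambda_1^2t^2$,
$$T_1(e,x,y,z)\ge T_1(e,x,y,x^2)-\frac r8-2\Lambda_1^2\|z-x^2\|^2 .$$
Associativity of the inner product gives
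$$\|z-x^2\|^2=\operatorname{tr}\Big(z^2+\frac23z^3\Big)+\operatorname{tr}x^4-\frac13\operatorname{tr}(z+x)^3-\frac13\operatorname{tr}(z-x)^3 .$$
The eigenvalues of $z$, $x$ and $z\pm x$ lie in $[-2n^2,2n^2]$.

Multiply each of the four polynomials in this formula, including its sign, by $2\Lambda_1^2$. On that interval, replace it by a piecewise linear majorant with rational data and error at most $1/32$. Such a majorant can be computed, and on the interval it has the form $c_0+\sum_j c_j|t-t_j|$. We obtain a trace functional $R$ such that, under (4.6),
$$2\Lambda_1^2\|z-x^2\|^2\le R(e,x,y,z)\le2\Lambda_1^2\|z-x^2\|^2+\frac r8 .$$
Put $T_2=T_1+R+r/8$. If $M$ does not halt, then $T_2\ge0$ under (4.6). At the witness, $T_2\le-r/2$.

*Step 3: removing (4.6).* Let $\rho_1,\rho_2,\rho_3$ be the distance functions to the sets $\{1,\dots,n\}$, $[0,1]$ and $[0,n^2]$. Each has the form $c_0+\sum_j c_j|t-t_j|$ on all of $\mathbb R$. Put
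$$T_3=T_2+\Lambda(T_2)\big(\operatorname{tr}\rho_1(x)+\operatorname{tr}\rho_2(y)+\operatorname{tr}\rho_3(z)\big).$$
Moving each eigenvalue of $x$ to a nearest point of $\{1,\dots,n\}$ changes $x$ by $\operatorname{tr}\rho_1(x)$ in trace norm. The same applies to $y$ and $z$ with their sets. If $M$ does not halt, (4.1) now gives

$$T_3(e,x,y,z)\ge0\quad\text{for every }V\text{ and all }x,y,z\in V. \tag{4.7}$$

At the witness we still have $T_3\le-r/2$.

*Step 4: removing the identity.* Let $\Lambda=\Lambda(T_3)$, $\varepsilon=1/(16\Lambda)$ and $k=n^2$, and take $L$ from Lemma 4.4. Define
$$T(w,x,y,z)=T_3(w,x,y,z)+\frac14\|w\|_1+\Lambda L\big(D_k(w,x)+D_k(w,y)+D_k(w,z)\big).$$
The elements $x,y,z$ of the witness have eigenvalues in $\{0,\dots,k\}$. The terms $D_k$ therefore vanish there, which proves (ii).

Suppose that $M$ does not halt, and let $w,x,y,z\in V$. Fix $s\in[0,1]$. For each cell $J$, let $t_J$ be its point nearest to $0$, and put $w_s=\sum_Jt_Jc_J$. Then $\|w-w_s\|_1\le\varepsilon\|w\|_1$. By (2.1),
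$$T_3(w_s,\Pi_sx,\Pi_sy,\Pi_sz)=\sum_JT_3\big(t_Jc_J,\,P(c_J)x,\,P(c_J)y,\,P(c_J)z\big).$$
A summand with $t_J\ne0$ is nonnegative by homogeneity and by (4.7) in the algebra $V(c_J)$. The summand with $t_J=0$ is nonnegative by continuity.

Apply (4.1), integrate over $s$, and use Lemma 4.4 three times. This yields
$$T_3(w,x,y,z)\ge-4\varepsilon\Lambda\|w\|_1-\Lambda L\big(D_k(w,x)+D_k(w,y)+D_k(w,z)\big).$$
Since $4\varepsilon\Lambda=1/4$, we conclude that $T(w,x,y,z)\ge0$. □

**Remark 4.6** Lemma 4.4 adapts ideas of Regev and Vidick [18]. They showed that near equality in the triangle inequality produces projections that almost commute with a density matrix, and they removed that matrix by means of the Powers–Størmer inequality and an averaging argument of Connes [4]. In their construction each projection has its own variable. The encoding by $x$, $x^2$ and $y$, together with Lemma 4.3, is what keeps the number of variables fixed here.

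To state the consequences together, call a quadratic penalty $Q$ *valid on $V$* if $\phi_Q$ is a C-function on $V$.

**Corollary 4.7** *The following statements hold both for quadratic penalties and for trace functionals in four variables.*

*(i) The instances valid on every $V$ do not form a recursively enumerable set. Hence no sound system with mechanically checkable proofs establishes all of them.*

*(ii) For each fixed $r$, validity on every $V$ remains undecidable among the instances that are valid whenever all simple ideals of $V$ have rank at most $r$.*

*(iii) No computable function of an invalid instance bounds the least rank of an algebra on which it fails.*

*Proof* Part (i) follows from Theorems 3.5 and 4.5, since the machines that do not halt are not recursively enumerable.

We next show that validity on the algebras in (ii) is decidable, uniformly in $r$. It can be checked on simple ideals. Apart from the Lorentz algebras, there are finitely many simple algebras of rank at most $r$. Any four elements of a Lorentz algebra lie in a Lorentz subalgebra of dimension at most five. So only finitely many algebras must be tested, and each has rational structure constants. In each of them $|a|$ is the unique square $b$ with $b^2=a^2$. Validity is therefore a first-order sentence over the reals, decidable by Tarski's theorem.

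If the instance attached to $M$ fails this test, then $M$ halts. An algorithm for the remaining instances would thus decide the halting problem, which proves (ii). A bound as in (iii) would allow us to run the test with a sufficient $r$, and would also decide it. □

The case $r=2$ of (ii) covers all orthants and all products of second-order cones. Theorem 4.5 also has a consequence for the geometry of the trace norm in a fixed dimension.

**Corollary 4.8** *There is no computable function $d(j)$ with the following property: for every positive integer $j$, each real space $X$ of Hermitian matrices with $\dim X\le4$ admits a linear map $\iota:X\to\mathcal H_{d(j)}$ such that*
$$\|a\|_1\le\|\iota a\|_1\le(1+1/j)\|a\|_1\qquad(a\in X).$$

*Proof* Given $M$, compute $T$ and $n$ as above, and choose $j>16n^2\Lambda(T)$. If $M$ halts, let $X$ be the span of the witness. The trace norms of its four elements sum to at most $4n^2\operatorname{tr}e$. Applying $\iota$ therefore changes the value of $T$ by less than $\frac14\operatorname{tr}e$. Hence $M$ halts if and only if $T$ is not valid on $\mathcal H_{d(j)}$, and the latter is decidable. □

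## 5 Concluding remarks

The results above concern uniform procedures over all symmetric cones. On any one cone, both problems are decidable. The obstruction lies in the passage to unbounded rank, and it already occurs for real symmetric matrices. It also lies within the scope of the trace argument: for the penalties of Theorem 3.5, $\phi_Q$ is a C-function on every symmetric cone exactly when $\operatorname{tr}Q$ is always nonnegative on $\overline\Omega\times\overline\Omega$. Taking traces loses nothing there, but the sign of the resulting trace cannot be determined by an algorithm.

Two problems remain. For the Fischer–Burmeister function we have treated the merit function only, since the exact zero in Theorem 3.5 uses the identity $\phi_{\rm NR}(x,y)=y$ for $y\preceq x$. We have not proved the vector-valued analogue. Also, Proposition 4.1 and Theorem 4.5 leave one number of variables unsettled.

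**Question.** Is it decidable whether a trace functional in three variables is valid on every Euclidean Jordan algebra?
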